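# Minimal Time Functions of Set-Valued Mappings with Closed Convex Graphs: A Short Proof and a Correction of a Theorem of Bounkhel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a set-valued mapping with closed convex graph between Hausdorff topological vector spaces, and let $\Omega$ be a nonempty bounded convex set. A five-part theorem of Bounkhel (2013) describes the directional derivative and the subdifferential of the minimal time function $\mathcal T_{M,\Omega}$ at a point of the graph. We give a short proof from the definitions, with no separation or duality theorem. Three parts are obtained with no further assumption, one of them in a stronger form. The two parts involving the tangent cone are false as published. We prove that each holds if and only if the zero set of the directional derivative is closed. This condition is satisfied, for example, at core points of the domain when the spaces are Banach and $\Omega$ is closed.

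## 1. Introduction

Consider real Hausdorff topological vector spaces $E$ and $F$, a set-valued mapping $M:E\rightrightarrows F$, and a nonempty bounded set $\Omega\subset F$. Their minimal time function is
$$\mathcal T_{M,\Omega}(x,y):=\inf\{t\ge0: M(x)\cap(y+t\Omega)\ne\emptyset\}.$$
For a constant mapping $M\equiv S$ it is written $T_{S,\Omega}(y)$. Distance functions, gauges, and indicator functions are all of this form.

The main theorem of Bounkhel [1, Theorem 8] concerns a point of the graph, when the graph is closed and convex and $\Omega$ is convex. It gives

1. a limit formula for the directional derivative;
2. the subdifferential in terms of the normal cone;
3. the directional derivative in terms of the tangent cone;
4. the tangent cone in terms of the directional derivative;
5. the normal cone in terms of the subdifferential.

For parts (3)–(5), the proof in [1] assumes that $E\times F$ is locally convex and that the point lies in the core of $\operatorname{dom}\mathcal T_{M,\Omega}$.

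The case of the distance function is treated in [2]. For fixed targets, subdifferential formulas such as part (2) appear in [3–5] for Banach or normed spaces, and in [6] for locally convex spaces when $0\in\operatorname{int}\Omega$. The only argument we know for the whole theorem is that of [1]. It uses the convexity of $\mathcal T_{M,\Omega}$, two approximations by nets, the bipolar theorem, and the max formula $f'(\bar z;\cdot)=\sigma_{\partial f(\bar z)}$ at core points. The max formula is not valid in that generality, as an example of Wachsmuth [7] shows. We find that **parts (3) and (4) are themselves false as published**, even in normed spaces with $\Omega$ compact.

We prove parts (1), (2), and (5) at full strength. In part (5) we also remove the local convexity, the core assumption, and the weak star closure. We prove parts (3) and (4) in exactly the cases where they are true, namely when the zero set of the directional derivative is closed. This includes every case in which the max formula used in [1] holds.

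The simplification comes from computing the directional derivative first. It is always the minimal time function of the cone of feasible directions, *without closure*. The statements on the tangent cone then reduce to comparing this cone with its closure, and part (5) is a rescaling of part (2). None of the four tools listed above is needed.

Section 2 fixes the notation. Section 3 proves the theorem and then gives sufficient conditions for closedness and two counterexamples. Section 4 applies the same method to the subdifferential at points outside the graph where the minimal time is finite.

## 2. Notations and Preliminaries

Put $X:=E\times F$ and $\mathcal T:=\mathcal T_{M,\Omega}$. Elements of the dual $X^*$ are written $p=(x^*,y^*)$. The support function of a set $A$ is $\sigma_A(p):=\sup_{a\in A}\langle p,a\rangle$, and $\alpha^+:=\max\{\alpha,0\}$. A point $\bar z$ lies in $\operatorname{core}A$ if $A-\bar z$ is absorbing.

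For $\bar z\in A$, and for a function $f$ finite at $\bar z$, we use the usual objects of convex analysis:
$$T(A;\bar z):=\operatorname{cl}[\mathbb R_+(A-\bar z)],\qquad N(A;\bar z):=\{p:\sigma_{A-\bar z}(p)\le0\},$$
$$f'(\bar z;v):=\lim_{s\downarrow0}\frac{f(\bar z+sv)-f(\bar z)}{s},\qquad \partial f(\bar z):=\{p: f(\bar z)+\langle p,z\rangle\le f(\bar z+z)\ \ \forall z\}.$$
The set $N(A;\bar z)$ is a weak star closed convex cone.

Given $\bar z=(\bar x,\bar y)$, define
$$C:=\operatorname{gph}M-\bar z,\qquad D:=\{0\}\times(-\Omega),\qquad \tau_A(z):=\inf\{t\ge0:z\in A+tD\}\quad(A\subset X).$$
Then
$$\mathcal T(\bar z+z)=\tau_C(z),\qquad \sigma_D(p)=\sigma_\Omega(-y^*).$$
The last number is finite because $\Omega$ is nonempty and bounded.

## 3. Points on the Graph

We first record three standard facts. For (b) compare [1, Lemma 1], and for (c) compare [5, Lemma 4.2].

**Lemma 1.** *Let $A\subset X$, and let $\Omega$ be nonempty and bounded.*

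(a) *A function $\varphi$ satisfies $\varphi\le\tau_A$ if and only if $\varphi(a+td)\le t$ for all $a\in A$, $d\in D$, $t\ge0$.*

(b) $A\subset\{\tau_A=0\}\subset\operatorname{cl}A$.

(c) *If $\Omega$ is convex, then $\tau_A(z+td)\le\tau_A(z)+t$ for all $z\in X$, $d\in D$, $t\ge0$.*

*Proof.* Assertion (a) is the definition of an infimum. In (b), the choice $t=0$ gives the first inclusion. If $\tau_A(z)=0$, then $z-t_nd_n\in A$ for some $t_n\to0$ and $d_n\in D$, and $t_nd_n\to0$ by boundedness. For (c), $z\in A+sD$ implies $z+td\in A+(s+t)D$. $\square$

The parts of the theorem are numbered as in [1, Theorem 8]. We write $\tilde T_M$ for the set-valued mapping whose graph is $T(\operatorname{gph}M;\bar z)$.

**Theorem 2.** *Suppose that $E,F$ are Hausdorff topological vector spaces, $\operatorname{gph}M$ is closed and convex, $\Omega$ is nonempty, bounded, and convex, and $\bar z=(\bar x,\bar y)\in\operatorname{gph}M$. The following three assertions always hold.*

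**(1)** *For each $v=(h,k)\in X$, the directional derivative exists in $[0,\infty]$, and*
$$\mathcal T'(\bar z;v)=\lim_{s\downarrow0}s^{-1}\mathcal T(\bar z+sv)=\lim_{s\downarrow0}T_{s^{-1}[M(\bar x+sh)-\bar y],\Omega}(k)=\tau_{\mathbb R_+C}(v).$$

**(2)** $\partial\mathcal T(\bar z)=N(\operatorname{gph}M;\bar z)\cap\{(x^*,y^*):\sigma_\Omega(-y^*)\le1\}$.

**(5)** $N(\operatorname{gph}M;\bar z)=\mathbb R_+\partial\mathcal T(\bar z)=\operatorname{cl}_{w^*}(\mathbb R_+\partial\mathcal T(\bar z))$.

*Each of the other two holds if and only if the set $Z:=\{v:\mathcal T'(\bar z;v)=0\}$ is closed.*

**(3)** $\mathcal T'(\bar z;v)=\mathcal T_{\tilde T_M,\Omega}(v)$ *for all $v\in X$.*

**(4)** $T(\operatorname{gph}M;\bar z)=Z$.

*Proof.* Put $R:=\mathbb R_+C$ and $K:=\operatorname{cl}R$. Thus $K$ is the tangent cone and $\mathcal T_{\tilde T_M,\Omega}=\tau_K$. Since $0\in C$, we have $\mathcal T(\bar z)=0$.

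(1) Dividing the relation $sv\in C+tD$ by $s>0$ gives
$$s^{-1}\mathcal T(\bar z+sv)=\tau_{C/s}(v)=T_{s^{-1}[M(\bar x+sh)-\bar y],\Omega}(k).$$
As $C$ is convex and contains $0$, the sets $C/s$ increase as $s\downarrow0$, with union $R$. Hence $\tau_{C/s}(v)$ decreases to $\inf_{s>0}\tau_{C/s}(v)=\tau_R(v)$.

(2) By Lemma 1(a), $p\in\partial\mathcal T(\bar z)$ means that
$$\langle p,c\rangle+t\langle p,d\rangle\le t\qquad(c\in C,\ d\in D,\ t\ge0).$$
This is equivalent to $\sigma_C(p)\le0$ and $\sigma_D(p)\le1$. For necessity, take first $t=0$, and then $c=0$, $t=1$.

(5) If $p$ is normal, then $p/\max\{1,\sigma_D(p)\}$ is a subgradient by (2). Conversely, the normal cone is a weak star closed cone containing $\partial\mathcal T(\bar z)$.

(4) By (1) and Lemma 1(b), $R\subset Z\subset\operatorname{cl}R=K$. So $Z=K$ exactly when $Z$ is closed.

(3) By (1), the assertion is $\tau_R=\tau_K$. It implies $Z=K$ by Lemma 1(b). Conversely, if $Z=K$, then Lemma 1(c) gives $\tau_R(a+td)\le t$ for $a\in K$, $d\in D$, $t\ge0$. Hence $\tau_R\le\tau_K$ by Lemma 1(a). The opposite inequality holds because $R\subset K$. $\square$

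The scaling identity in (1) is [1, Lemma 7], and the monotone passage to the limit is familiar for distance functions. The computation in (2) condenses those in [1], [5, Theorem 4.1], and [6, Theorem 4.1].

Theorem 2 is now fully proved. The rest of this section shows when its closedness condition is automatic and how it can fail. Recall that a locally convex space is *barrelled* if every closed, convex, balanced, absorbing set is a neighborhood of $0$. Banach and Fréchet spaces are barrelled.

**Proposition 3.** *In the setting of Theorem 2, the set $Z$ is closed under any one of the following assumptions:*

(i) *$\mathcal T'(\bar z;\cdot)$ is lower semicontinuous, as it is when the max formula $\mathcal T'(\bar z;\cdot)=\sigma_{\partial\mathcal T(\bar z)}$ holds;*

(ii) *$\mathcal T$ is bounded above near $\bar z$;*

(iii) *$\bar z\in\operatorname{core}(\operatorname{dom}\mathcal T)$ and $X$ is finite-dimensional;*

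(iv) *$\bar z\in\operatorname{core}(\operatorname{dom}\mathcal T)$, $X$ is barrelled, and either $\mathcal T$ is lower semicontinuous on $X$ or $\Omega$ is sequentially complete.*

*Proof.* (i) The set $Z$ is the sublevel set $\{\mathcal T'(\bar z;\cdot)\le0\}$.

(ii) Let $\tau_C<m$ on a neighborhood $V$ of $0$, so that $V\subset C+[0,m]D$. Since $R$ is a convex cone containing $C$, for every $\varepsilon>0$ we have
$$K\subset R+\varepsilon V\subset R+[0,\varepsilon m]D.$$
Thus $\tau_R$ vanishes on $K$, and $Z=K$.

(iii) Put $D_0:=[0,1]D$ and $A:=C+D_0$. Both sets are convex and contain $0$, and $\tau_C\le1$ on $A$. Given $v\in X$, the core assumption yields $sv\in C+tD$ for some $s>0$ and $t\ge0$, whence $sv/(1+t)\in A$. So $A$ is absorbing. In finite dimensions it is therefore a neighborhood of $0$, and (ii) applies.

(iv) The same set $A$ is absorbing. Put $B:=\operatorname{cl}A$. Barrelledness, applied to $B\cap(-B)$, shows that $B$ is a neighborhood of $0$. If $\mathcal T$ is lower semicontinuous, then $\tau_C\le1$ on $B$, and (ii) applies.

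If $\Omega$ is sequentially complete, we use the classical iteration behind the open mapping theorems of [8–10]. Let $z_0\in B$. Whenever $z_{n-1}\in B$, its neighborhood $z_{n-1}-B/2$ meets $A$. We can therefore choose recursively
$$z_{n-1}=c_n+t_nd_n+z_n/2,\qquad c_n\in C,\quad t_n\in[0,1],\quad d_n\in D,\quad z_n\in B.$$
Set $s_n:=\sum_{i=1}^n2^{-i}t_i$ and $u_n:=\sum_{i=1}^n2^{-i}t_id_i\in s_nD$. Since $C$ is convex and contains $0$,
$$z_0/2-u_n=\sum_{i=1}^n2^{-i}c_i+2^{-n-1}z_n\in\operatorname{cl}(C+2^{-n-1}D_0).\tag{3.1}$$

The numbers $s_n$ increase to some $t\le1$. The sequence $(u_n)$ is Cauchy, because $u_m-u_n\in2^{-n}D_0$ for $m>n$. If $t=0$, all $u_n$ vanish. If $t>0$, the points $u_n/s_n$, for large $n$, form a Cauchy sequence in $D$ and so converge in $D$. In both cases $u_n\to u\in tD$.

As $D_0$ is bounded and $C$ is closed, (3.1) gives $z_0/2-u\in C$. Hence $\tau_C\le1$ on $B/2$, and (ii) applies. $\square$

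**Corollary 4.** *In the setting of Theorem 2, all five assertions hold if $\mathcal T$ is continuous at $\bar z$. They also hold if $E,F$ are Fréchet spaces, $\Omega$ is closed, and $\bar z\in\operatorname{core}(\operatorname{dom}\mathcal T)$.*

*Proof.* Apply Proposition 3(ii) and (iv), respectively. $\square$

The first case contains the formulas for the distance function in [1, Corollary 9].

The next two examples satisfy every hypothesis of [1, Theorem 8], including local convexity and the core assumption. In both, $E=\mathbb R$, $M\equiv S$ with $S$ closed and convex, and $\bar z=0$. The first shows that barrelledness cannot be dropped from Proposition 3(iv). The second shows that the assumption on $\mathcal T$ or $\Omega$ cannot be dropped either.

**Example 5.** Let $F$ be the space of bounded real sequences with the norm $\|y\|=\sum_{n\ge1}2^{-n}|y_n|$. Take
$$S:=\{y:|y_n|\le1/n\ \ \forall n\},\qquad\Omega:=\{w:|w_n|\le1\ \ \forall n\}.$$
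The convex set $\Omega$ is compact, since the norm induces the product topology on it. Working coordinatewise gives
$$\mathcal T(x,y)=\sup_n\,(|y_n|-1/n)^+,$$
which is finite and lower semicontinuous on $X$.

For $e:=(1,1,\dots)$ and $s>0$ we have $\mathcal T(0,se)=s$, so $\mathcal T'(0;(0,e))=1$. On the other hand, the $n$th truncation of $e$ lies in $nS$, and these truncations converge to $e$. Thus $(0,e)\in K$ and $\mathcal T_{\tilde T_M,\Omega}(0,e)=0$. Parts (3) and (4) both fail.

**Example 6.** Let $F=\ell^2$, $S:=\{y:|y_n|\le4^{-n}\ \forall n\}$, and $e:=(2^{-n})_n$. The linear subspace $\mathbb R_+S$ contains all finitely supported sequences, so $K=X$. It does not contain $e$. Choose a (discontinuous) linear functional $\lambda$ with $\lambda=0$ on $S$ and $\lambda(e)=1$, and put
$$\Omega:=\{w:\|w\|\le1,\ |\lambda(w)|\le1\}.$$
This set is bounded, convex, and absorbing, so $\mathcal T$ is finite on $X$. If $se+tw\in S$ with $w\in\Omega$ and $t\ge0$, then $s=-t\lambda(w)\le t$. Hence $\mathcal T'(0;(0,e))\ge1$, and parts (3) and (4) fail again.

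## 4. Points outside the Graph

Let $r:=\mathcal T(\bar z)\in(0,\infty)$ and $M_r(x):=\{y:\mathcal T(x,y)\le r\}$. Part (1) below is the formula of [1, Theorem 18], without its assumptions of calmness and of existence of a nearest point. Part (2) is the normal cone formula of [1, Theorem 14], without lower semicontinuity or local convexity.

For fixed targets, versions of part (1) without calmness are known; see [4], [5, Theorem 4.3], and [6, Theorem 4.5]. The proofs in [5, 6] pass through the minimal time function of the enlarged target. Here its support function suffices.

**Theorem 7.** *Suppose that $E,F$ are Hausdorff topological vector spaces, $\Omega$ is nonempty and bounded, and $0<r=\mathcal T(\bar z)<\infty$.*

**(1)** $\partial\mathcal T(\bar z)=N(\operatorname{gph}M_r;\bar z)\cap\{(x^*,y^*):\sigma_\Omega(-y^*)=1\}$.

**(2)** *If $\partial\mathcal T(\bar z)\ne\emptyset$, then $N(\operatorname{gph}M_r;\bar z)=\operatorname{cl}_{w^*}(\mathbb R_+\partial\mathcal T(\bar z))$.*

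*Proof.* The set $C_r:=\operatorname{gph}M_r-\bar z=\{\tau_C\le r\}$ contains $0$. For every $\varepsilon>0$, it lies between $C+[0,r]D$ and $C+[0,r+\varepsilon]D$. Therefore
$$0\le\sigma_{C_r}=\sigma_C+r\sigma_D^+,\tag{4.1}$$
and $N:=N(\operatorname{gph}M_r;\bar z)$ is the zero set of this function.

(1) Apply Lemma 1(a) to $\varphi=r+\langle p,\cdot\rangle$. It shows that $p\in\partial\mathcal T(\bar z)$ if and only if $r+\sigma_C(p)+t\sigma_D(p)\le t$ for all $t\ge0$, that is,
$$\sigma_C(p)\le-r\quad\text{and}\quad\sigma_D(p)\le1.$$
By (4.1), these inequalities can hold together only as equalities. They are thus equivalent to $p\in N$ and $\sigma_D(p)=1$.

(2) The inclusion $\supset$ follows from (1). Take $p\in N$, $q\in\partial\mathcal T(\bar z)$, and $\varepsilon>0$. Then $p_\varepsilon:=p+\varepsilon q\in N$ and $\sigma_C(p_\varepsilon)\le-\varepsilon r<0$. By (4.1), $\sigma_D(p_\varepsilon)>0$, so (1) gives $p_\varepsilon/\sigma_D(p_\varepsilon)\in\partial\mathcal T(\bar z)$. Now let $\varepsilon\downarrow0$. $\square$

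**Remark 8.** The tangent cone formula $T(\operatorname{gph}M_r;\bar z)=\{v:\mathcal T'(\bar z;v)\le0\}$ of [1, Theorem 12] also needs a further hypothesis. Take $E=\mathbb R$, let $M$ be constantly the closed unit disk in $\mathbb R^2$, and let $\Omega=[-1,1]\times\{0\}$ and $\bar z=(0,(1,1))$. Then $\mathcal T$ is lower semicontinuous and $r=1$. The direction $v=(0,(1,0))$ is tangent to $\operatorname{gph}M_1$, because $M_1(0)$ contains the unit disk centered at $(1,0)$. However, $\mathcal T(\bar z+sv)=1+s$ for $s\ge0$.
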